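# A Short Proof of the Cost Bound and of Conditional Battery Feasibility for Internet Data Centers with Power Outages

Claude

*Autonomous unpublished manuscript*

**Abstract** Jiang, Yu and Cao proposed an online algorithm for running Internet data centers in microgrids that may lose their grid connection. Their main theorem says that, for a control parameter $0<V\le V^{\max}$, the batteries stay within their limits. It also says that, for i.i.d. inputs, the long-run expected cost exceeds the optimum by at most $\omega/V$, where $\omega$ is an explicit constant. We give a short proof with the same constants that invokes no outside theorem. The cost bound comes from a direct comparison with an arbitrary feasible policy, so no relaxed problem or optimal stationary policy is needed. Feasibility comes from one inequality, which says that a battery always moves toward a safe level. Feasibility requires a condition that the original proof uses without stating it: during an outage, the diesel generators can take over the battery's flow at a marginal cost within the algorithm's price range. Two examples show that the feasibility claim is false if this condition is omitted. The cost bound does not need it.

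**Keywords** Internet data centers · Energy storage · Power outages · Lyapunov optimization · Weak duality

## 1 Introduction

An Internet data center (IDC) in a smart microgrid (SMG) can draw on wind, diesel generators, a battery and, except during outages, the main grid. The battery makes the cost hard to minimize, because energy used now is unavailable later. Jiang, Yu and Cao [1] handle this with an algorithm that solves one deterministic problem per slot. That problem omits the battery limits and ignores the future. Their main result, Theorem 2 of [1], asserts that the algorithm nevertheless respects the limits and, for independent and identically distributed (i.i.d.) inputs, is nearly optimal.

Their proof follows Urgaonkar et al. [2]. For feasibility, it establishes two threshold rules, each with three trading cases, and then runs an induction over four ranges of the queue. For the cost, it relaxes the battery limits to time averages, imports from [3] the existence of an optimal stationary randomized policy for the relaxation, and inserts that policy into a conditional drift bound. Neely's streamlined analysis [4] still passes through an optimization problem over the closure of the set of mean vectors of randomized policies, whose equivalence to the original problem it takes from [3].

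A second line of work reads the queue as a Lagrange multiplier. See Huang and Neely [5] and, for relaxed battery problems, Wang et al. [6]. Closest to our cost argument is that of Balseiro, Lu and Mirrokni [7], who bound the benchmark by weak duality. They treat finite horizons and resources that cannot be replenished, and they use a stopping time, a martingale and the convexity of the dual function.

We borrow the weak duality idea from this second line. The telescoping quadratic is standard [3], and comparison with an idle battery appears in [1, 2]. Qin et al. [8] express the admissible parameters through bounds on marginal cost, as we do. The contribution of this paper is a shorter route through these ideas:

- For the cost bound under i.i.d. inputs, we freeze the queue at one slot and test it against all later decisions of an arbitrary feasible policy. The battery terms telescope. This removes the relaxation, the existence theorem and all conditional expectations, and puts no convexity or martingale argument in their place.
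- For feasibility, we replace the two threshold rules and the four ranges by a single inequality. It treats charging, discharging, buying and selling together, and holds during outages under the diesel takeover condition (D) of Sect. 2.5.
- We show that the feasibility claims of [1] are false as printed, so some such condition is unavoidable. We need (D) only at steps where the proof in [1] already relies on it.

Section 2 sets out the model and Sect. 3 the problem and the algorithm. Section 4 contains the proof and the examples, and Sect. 5 concludes.

## 2 System Model

The model is that of [1]. Since it forbids simultaneous buying and selling, and simultaneous charging and discharging, we write each of these pairs as one signed variable. There are $N$ sites, indexed by $i$, and slots $t=0,1,\dots$ of length $\Delta T$. We omit $t$ when a single slot is meant.

### 2.1 Models Related to Front-End Servers and Internet Data Centers

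Front-end server $f$ splits its request rate $R_f$ into rates $\lambda_{f,i}\ge0$. IDC $i$ receives $\lambda_i=\sum_f\lambda_{f,i}$ and runs $m_i$ servers of rate $\mu_i$, subject to

$$\sum_i\lambda_{f,i}=R_f,\qquad 0\le m_i\le M_i,\qquad m_i\mu_i-\lambda_i\ge\frac1{D_i^{\max}-1/\mu_i}. \tag{1}$$

The last inequality enforces the delay limit $D_i^{\max}>1/\mu_i$. It will not matter whether $m_i$ must be an integer. The IDC draws power $P_i=\varphi_i\lambda_i/\mu_i+\gamma_im_i$, with constants $\varphi_i,\gamma_i\ge0$.

### 2.2 Models Related to Smart Microgrids

With wind power $G_i^r\ge0$, the net energy demand is $n_i=\Delta T(P_i-G_i^r)$. Diesel generator $j$ is either off or works on one segment $b$ of its cost curve, producing energy $Q_{i,j,b}\ge0$:

$$Z^g_{i,j,b}\in\{0,1\},\qquad\sum_bZ^g_{i,j,b}\le1,\qquad g^{\min}_{i,j,b}Z^g_{i,j,b}\le Q_{i,j,b}\le g^{\max}_{i,j,b}Z^g_{i,j,b}. \tag{2}$$

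The total diesel energy and its cost are

$$q_i=\sum_{j,b}Q_{i,j,b},\qquad K_i=\sum_{j,b}\big(H_{i,j,b}Q_{i,j,b}+\alpha_{i,j,b}Z^g_{i,j,b}\big).$$

Let $g_i$ be the net energy bought from the grid, $u_i$ the net energy put into the battery, and $z_i\in\{0,1\}$ the indicator that the battery is switched on. Write $c_i=\Delta TG_i^{\rm cm}$ and $d_i=\Delta TG_i^{\rm dm}$ for the largest charge and discharge in one slot. Then

$$q_i+g_i=n_i+u_i,\qquad-d_iz_i\le u_i\le c_iz_i. \tag{3}$$

The battery level starts from a given $E_i(0)$ and evolves by $E_i(t+1)=E_i(t)+u_i(t)$. It is required to satisfy

$$E_i^{\min}\le E_i(t)\le E_i^{\max}. \tag{4}$$

### 2.3 Models Related to Main Grids

Put $Z_i^p=1$ if SMG $i$ is connected to its grid, and $Z_i^p=0$ if it is islanded by an outage. Trading is limited by

$$-\Delta TG_i^{\rm smax}Z_i^p\le g_i\le\Delta TG_i^{\rm bmax}Z_i^p. \tag{5}$$

### 2.4 Energy Cost Model

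Energy is bought at price $S_i\in[S_i^{\min},S_i^{\max}]$ and sold at price $W_i\in[W_i^{\min},W_i^{\max}]$, where $W_i\le S_i$. The bill $B_i(g)$ is thus $S_ig$ for $g\ge0$ and $W_ig$ for $g\le0$. With a battery usage fee $\rho_i^b\ge0$, the cost of a slot is

$$C=\sum_i\big(B_i(g_i)+K_i+\rho_i^bz_i\big).$$

All prices and diesel slopes at site $i$ lie between

$$\theta_i^{\min}=\min\{S_i^{\min},W_i^{\min},\min_{j,b}H_{i,j,b}\}\quad\text{and}\quad\theta_i^{\max}=\max\{S_i^{\max},W_i^{\max},\max_{j,b}H_{i,j,b}\}.$$

### 2.5 Discussion of the Assumptions

**Admissible decisions.** The state of slot $t$ is $\xi(t)=(\mathbf S(t),\mathbf W(t),\mathbf R(t),\mathbf G^r(t),\mathbf Z^p(t))$. A decision is *admissible* for a state if it satisfies (1)–(3) and (5). Every state that occurs is assumed to have an admissible decision, since otherwise the algorithm is undefined. Admissible decisions and their costs are uniformly bounded.

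**Line capacity.** Section 2.2.5 of [1] assumes that the lines are large enough. We use only the following consequence of that assumption:

$$G_i^{\rm bmax}\ge P_i,\qquad G_i^{\rm smax}\ge q_i/\Delta T+G_i^r. \tag{6}$$

**Diesel takeover.** For a decision at an islanded SMG $i$, consider the following condition.

> **(D)** For some $\theta\in[\theta_i^{\min},\theta_i^{\max}]$, the generators have a schedule satisfying (2) with output $q_i-u_i$ and cost at most $K_i-\theta u_i$.

In words, diesel can replace a discharge for at most $\theta_i^{\max}$ per unit, and cancelling a charge saves at least $\theta_i^{\min}$ per unit.

Condition (D) is not listed among the hypotheses of [1], but it is used there. Case 1 in the proof of Lemma 1 of [1] raises the diesel output by the amount discharged, and inequality (2.45) prices the increase at no more than $\max_{j,b}H_{i,j,b}$ per unit. The charging half of that lemma is left to the symmetric argument.

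For instance, (D) holds if each generator has a continuous cost curve on the whole interval from zero to its capacity, the curve vanishes at zero, and $n_i$ lies between zero and the total capacity. Indeed, $q_i-u_i=n_i$ in an outage. This output can be reached by moving all generators in the same direction, and the cost then changes by $-\theta u_i$, where $\theta$ is a weighted mean of slopes.

## 3 Problem Formulation and Algorithm

A policy is *feasible* if its decisions are admissible and its battery levels satisfy (4) in every slot. The operator's problem, called P2.1 in [1], is

$$(\mathrm{P1})\qquad y^*=\inf_{\text{feasible policies}}\ \limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb E\{C(t)\}.$$

The algorithm of [1] fixes $V>0$ and uses the virtual queues

$$X_i(t)=E_i(t)-E_i^{\min}-d_i-V\theta_i^{\max}. \tag{7}$$

**Algorithm 1** (Jiang, Yu and Cao). In each slot $t$:

1. Observe $\xi(t)$.
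2. Choose an admissible decision that minimizes $VC+\mathbf X(t)\cdot\mathbf u$.
3. Set $\mathbf X(t+1)=\mathbf X(t)+\mathbf u(t)$.

Ties may be broken by any measurable function of the states seen so far. Denote the optimal value in step 2 by

$$h(\mathbf x,\xi)=\min\{VC+\mathbf x\cdot\mathbf u:\ \text{the decision is admissible for }\xi\}. \tag{8}$$

The constraints are closed, the decisions are bounded and the objective is continuous. Hence the minimum is attained, and $h$ is lower semicontinuous and so measurable.

The constants of [1] are

$$V^{\max}=\min_i\frac{E_i^{\max}-E_i^{\min}-c_i-d_i}{\theta_i^{\max}-\theta_i^{\min}},\qquad\omega=\frac12\sum_i\max\{c_i,d_i\}^2.$$

## 4 Analysis and Examples

### 4.1 Analysis

We first compare the algorithm's decision with one that leaves a battery idle.

**Lemma 1** *Suppose that in slot $t$ either SMG $i$ is connected, or it is islanded and the decision of Algorithm 1 satisfies (D). Then, for some $\theta\in[\theta_i^{\min},\theta_i^{\max}]$,*

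$$(X_i(t)+V\theta)\,u_i(t)\le0.$$

*Proof* Switch battery $i$ off, and restore the balance (3) by subtracting $u_i$ from $g_i$ if the SMG is connected, and from $q_i$ otherwise. Change nothing else.

In the connected case, the new trade $g_i-u_i=\Delta T(P_i-G_i^r)-q_i$ satisfies (5) by (6). Since $B_i$ is continuous with slopes $W_i$ and $S_i$, we have $B_i(g_i)-B_i(g_i-u_i)=\theta u_i$ for some $\theta\in[W_i,S_i]$. In the islanded case, (D) supplies the new schedule and $\theta$.

The battery fee does not rise. So the new decision is admissible, and the old objective minus the new one is at least $(X_i+V\theta)u_i$. By optimality, this cannot be positive. ∎

The next statement is Theorem 2 of [1], with the role of (D) made explicit.

**Theorem 1** *Consider the model of Sect. 2. Let $E_i(0)\in[E_i^{\min},E_i^{\max}]$ for all $i$, and run Algorithm 1 with $0<V\le V^{\max}$.*

1. *Battery $i$ cannot leave $[E_i^{\min},E_i^{\max}]$ in a slot in which SMG $i$ is connected or (D) holds. Hence, if the decisions satisfy (D) at every islanded SMG, then (4) holds in all slots and the queues are mean rate stable, that is, $\mathbb E\{|X_i(T)|\}/T\to0$.*
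2. *Under the same condition, the algorithm is feasible for P1. It uses no statistical knowledge of the states.*
3. *If the states $\xi(t)$ are i.i.d., then, with or without (D),*

$$\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb E\{C(t)\}\le y^*+\frac\omega V.$$

*Proof*

1. By (7), Lemma 1 says that $(E_i(t)-e)\,u_i(t)\le0$, where

$$e=E_i^{\min}+d_i+V(\theta_i^{\max}-\theta)\in[E_i^{\min}+d_i,\ E_i^{\max}-c_i].$$

   The inclusion holds because $V\le V^{\max}$. A charge therefore starts at or below $e$ and ends at or below $e+c_i\le E_i^{\max}$. A discharge starts at or above $e$ and ends at or above $e-d_i\ge E_i^{\min}$. So neither can take the battery out of its range. If this applies in every slot, then (4) always holds and $X_i(t)$ is bounded, which gives mean rate stability.

2. The decisions are admissible by construction, and part 1 gives (4). The minimization involves only the current state and the current queues.

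3. Take any feasible policy for P1, run on the same states, with costs $C'(s)$ and battery levels $\mathbf E'(s)$. (If there is none, then $y^*=+\infty$ and there is nothing to prove.) Fix $t$. The decision of this policy in slot $s$ is admissible for $\xi(s)$, so by (8)

$$h(\mathbf X(t),\xi(s))\le VC'(s)+\mathbf X(t)\cdot\big(\mathbf E'(s+1)-\mathbf E'(s)\big).$$

   The vector $\mathbf X(t)$ is a bounded function of $\xi(0),\dots,\xi(t-1)$. As the states are i.i.d., the left side has the same expectation for every $s\ge t$. Averaging over $s=t,\dots,T-1$ gives

$$\mathbb E\{h(\mathbf X(t),\xi(t))\}\le\frac V{T-t}\sum_{s=t}^{T-1}\mathbb E\{C'(s)\}+\frac{\mathbb E\{\mathbf X(t)\cdot(\mathbf E'(T)-\mathbf E'(t))\}}{T-t}.$$

   Let $T\to\infty$ with $t$ fixed. The last term vanishes because $\mathbf E'$ obeys (4). Taking the infimum over feasible policies, we obtain

$$\mathbb E\{h(\mathbf X(t),\xi(t))\}\le Vy^*\qquad\text{for every }t. \tag{9}$$

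   The algorithm attains the minimum in (8), and $\frac12\|\mathbf u(t)\|^2\le\omega$. Expanding $\|\mathbf X(t)+\mathbf u(t)\|^2$ therefore gives

$$VC(t)+\tfrac12\|\mathbf X(t+1)\|^2-\tfrac12\|\mathbf X(t)\|^2\le h(\mathbf X(t),\xi(t))+\omega.$$

   Take expectations, apply (9), sum over $t<T$ and drop the nonnegative term $\frac12\mathbb E\{\|\mathbf X(T)\|^2\}$. The result is

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\{C(t)\}\le y^*+\frac\omega V+\frac{\|\mathbf X(0)\|^2}{2VT},$$

   and the claim follows as $T\to\infty$. ∎

Part 1 needs (D) only for a step that would otherwise leave the range. Such a step is a discharge with $X_i(t)<-V\theta_i^{\max}$ or a charge with $X_i(t)>-V\theta_i^{\min}$. These are the two situations of Lemma 1 of [1], whose proof relies on takeover. Thus Theorem 1 covers every instance for which the original argument is valid.

### 4.2 Examples

We now show that (D) cannot simply be deleted, and that the constant in part 3 cannot be lowered.

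#### 4.2.1 Setup

Take one site and one front-end server, with $\Delta T=1$, $R=1$, $\mu=M=2$, $D^{\max}=3/2$, $\varphi=0$ and $\gamma=1$. Then (1) says that $P=m$ lies between 1 and 2.

The battery has range $[0,3]$ and $c=d=1$. There is one generator, with a single segment $[0,2]$ of slope 2 and intercept $\alpha$. Both prices have bounds $[2,3]$, and both line limits equal 5.

Hence $\theta^{\min}=2$, $\theta^{\max}=3$, $V^{\max}=1$ and $\omega=1/2$. We take $V=1$, so that $X=E-4$. Prices and wind are constant in each example. In Examples 1 and 2, outages are i.i.d. with any positive probability, and we consider the event that slot 0 is an outage. All hypotheses printed in [1] are met.

#### 4.2.2 Results

**Example 1 (a fixed diesel cost overdraws the battery).** Let $\alpha=5$, $\rho^b=0$, $G^r=0$ and $E(0)=0$. P1 is feasible, since diesel alone can carry the load.

With the generator off, (3) forces $P=1$ and $u=-1$, and the objective is 4. With the generator on, the objective is $5+2(P+u)-4u=5+2P-2u\ge5$. The algorithm therefore discharges, and $E(1)=-1<E^{\min}$. Here (D) fails because replacing one unit of discharge costs $7>\theta^{\max}$.

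**Example 2 (surplus wind overfills the battery).** Let $\alpha=0$, $\rho^b=0$, $G^r=2$ and $E(0)=3$. P1 is feasible, since two servers absorb the wind exactly.

By (3), $u=q+2-P$, so the objective is $2q-u=q+P-2$. Its minimum requires $q=0$ and $P=1$. Hence $u=1$ and $E(1)=4>E^{\max}$. Here (D) fails because it would require a negative diesel output.

**Example 3 (the cost bound is sharp).** Let there be no outages and no wind. Take $\alpha=0$, $S=W=2$, $0<\rho^b<1/2$ and $E(0)=3/2$.

The cost of a slot is $2(P+u)+\rho^bz$. The partial sums of $u$ are bounded under any feasible policy, so $y^*=2$, attained with one server and an idle battery. The algorithm minimizes $2P+(E-2)u+\rho^bz$. It therefore keeps $P=1$ and alternates between $E=3/2$ and $E=5/2$, at long-run cost $2+\rho^b$. The gap $\rho^b$ can be arbitrarily close to $\omega/V=1/2$.

## 5 Summary

We proved the main theorem of [1], with its original constants and its implicit takeover condition stated, by two comparisons. Comparison with an idle battery shows that, for $0<V\le V^{\max}$, each battery moves toward a safe level whenever its microgrid is connected or (D) holds. Comparison of a frozen queue with the later decisions of any feasible policy gives the bound $y^*+\omega/V$ for i.i.d. states, without (D). The examples show that feasibility can fail when (D) is omitted and that the cost bound is sharp.
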